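# Removing Hidden Confounding from Rare Dependence via Noise-Balanced Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence confined to a small region of the data is usually seen as an obstacle to causal discovery. We show that it can take the place of experiments. We study models in which each variable carries a private additive noise term and affects the others only when it falls in an unknown *active region*. The mechanisms and the hidden confounders are otherwise arbitrary.

Suppose the active regions have probability below $1/2$ and the noise has an exponentially decaying characteristic function. Then the observational distribution determines the outcome distribution of every experiment that switches off a set of variables. It therefore determines every edge whose effect is visible in isolation, with its direction, even under uniquely solvable feedback.

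For Gaussian noise whose standard deviation is at least a known $\sigma$, we find the statistical price of confounding up to logarithmic factors. On an active interval of fixed width $w$, confounding multiplies the smallest detectable effect by $\exp(\frac{w}{2\sigma}\sqrt{\log m})$, where $m$ is the local sample size. With the same noise, for acyclic graphs of bounded in-degree and active intervals of bounded width, we give a reweighting algorithm for $n$ samples of $p$ variables. With high probability it reports no false edge, and it finds every edge whose isolated effect exceeds the unconfounded detection limit by a factor $n^{o(1)}\sqrt{\log p}$.

## 1. Introduction

Many causes act only under unusual conditions. A drug may have a side effect within one range of doses, and a habit may be harmless until it becomes excessive. Li et al. (2025) call the resulting pattern *rare dependence*. They detect it by learning sample weights that emphasize the relevant region, and they use the resulting tests inside the PC algorithm. Their causal guarantee assumes faithfulness, a known reference variable and no hidden confounders, and it concerns a Markov equivalence class.

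This leaves open the question that motivates such tests. When dependence appears in a small region of $X$, does $X$ cause it, or does $X$ merely mark an unusual subpopulation?

**Example 1.1.** Let $U$ be hidden, and let $N\sim\mathcal N(0,1)$ be independent of $U$. We observe
$$X=F(U)+N,\qquad Y=G_0(U)+\mathbf 1\{X\in A\}\,G_1(X,U).$$
The interval $A$, the three functions and the law of $U$ are unknown. The variables are typically dependent whether or not $G_1=0$, and there is no instrument or covariate to adjust for.

The two cases can nevertheless be separated whenever $G_1$ changes the law of $(X,Y)$. A confounder reaches $X$ before the noise is added, so the dependence it creates is blurred over the whole range of $X$. An effect of $X$ arises after the noise is added, so it can stay inside $A$. The observations outside $A$ then reveal what confounding alone would have produced inside $A$.

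Eckles et al. (2020) use noise in this way for regression discontinuity designs with a known cutoff. We develop their principle into a theory of causal discovery with unknown active regions. Our contributions are as follows.

- **Identification.** For active regions of probability below $1/2$ and noise with an exponentially decaying characteristic function, all knockout experiments and all visible edges are identifiable (Theorem 3.2, Corollary 4.2). Hidden variables may interact with the observed causes in any way.
- **The noise condition.** For one cause, a bounded active interval and a known, regular noise law, identification holds exactly when a logarithmic integral diverges (Theorem 3.3).
- **The optimal rate.** Given a known Gaussian noise floor, one test is valid under all confounding and reverse causation. It is minimax optimal up to logarithmic factors for active intervals of every fixed width, without knowing their width or position. For tail regions, we find the order of the exponent for effects near the threshold (Theorems 3.6 and 3.7).
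- **Graph recovery.** With a Gaussian noise floor, an acyclic graph of bounded in-degree and bounded active intervals, signed sample weights simulate knockouts and recover directed edges at nearly the unconfounded rate. Missing a weak edge never causes a false one (Theorem 4.6).

## 2. Background

**Notations.** We write $[p]=\{1,\dots,p\}$, $\varphi$ for the standard normal density, $\hat f(t)=\int e^{itx}f(x)\,dx$, and $|J|$ for Lebesgue measure. The empirical measure of $n$ i.i.d. observations from $\mathbb P$ is $\mathbb P_n$. Inequalities between vectors are coordinatewise. Positive constants $c,C$ may change from line to line, and a subscript $w$ marks dependence on $w$.

**Definition 2.1** (Rare causal model). Each real variable $X_i$, $i\in[p]$, has a Borel *active region* $A_i$. Put $r_i(x)=x$ for $x\in A_i$, and $r_i(x)=*$, a fixed symbol, otherwise. The observed variables, including an optional outcome $Y\in\mathbb R^q$, satisfy
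$$X_j=F_j\big((r_i(X_i))_{i\in \mathrm{pa}(j)},\,U\big)+N_j,\qquad Y=G\big(r_1(X_1),\dots,r_p(X_p),\,U\big). \tag{1}$$
Here $\mathrm{pa}(j)\subseteq[p]\setminus\{j\}$, the functions $F_j$ and $G$ are measurable, and $U,N_1,\dots,N_p$ are independent. The graph has an edge $i\to j$ when $i\in\mathrm{pa}(j)$.

The hidden variable $U$ may have any law on any space. It contains all confounders and all remaining noise, so $N_j$ need only be one component of the randomness in $X_j$.

**Definition 2.2** (Knockout). For $S\subseteq[p]$, let $(X^S,Y^S)$ solve (1) with $r_i$ replaced by $*$ for every $i\in S$.

We assume that each of these systems, including $S=\emptyset$, almost surely has a unique solution and that it is measurable. This is automatic for acyclic graphs.

The coordinates of $(X^S,Y^S)$ outside $S$ are those produced by an intervention that sets $X_S$ to inactive values. The coordinates in $S$ are the natural values of the intervened variables, as in Richardson & Robins (2013).

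## 3. Method

We first explain why rarity matters (§3.1) and prove identification (§3.2). We then construct the test (§3.3) and show that it is optimal (§3.4).

When $p=1$, write $V=F_1(U)$ and $Y^0=G(*,U)$. Then
$$X=V+N,\qquad N\perp\!\!\!\perp(V,Y^0),\qquad Y=Y^0\ \text{ on }\{X\notin A\}. \tag{2}$$

### 3.1. Motivation

The following construction pairs a purely confounded model with a purely causal one.

**Example 3.1** (Twin models). Let $N$ have density $\psi$, let $V$ have density $\mu$, and let $\nu$ be a real function with $|\nu|\le\mu$. Put $f=\psi*\mu$ and $g=\psi*\nu$. The outcome takes values $\pm1$.

- Under $\mathbb Q$, draw $Y=Y^0$ with conditional mean $\nu(V)/\mu(V)$. Here $X$ has no effect.
- Under $\mathbb P$, draw $Y$ with conditional mean $\mathbf 1_A(X)g(X)/f(X)$. Here there is no confounding, and $Y^0$ is an independent fair sign.

The densities of $(X,Y)$ are $(f+yg)/2$ and $(f+yg\mathbf 1_A)/2$. Hence, for intervals $I\subseteq A$,
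$$\chi^2(\mathbb Q\,\|\,\mathbb P)=\int_{A^c}\frac{g^2}{f},\qquad \big|\mathbb P(X\in I,Y=-1)-\mathbb P(X\in I,Y^0=-1)\big|=\frac12\Big|\int_I g\Big|. \tag{3}$$

If $A=\mathbb R$, the twins have the same law and cannot be told apart. If $A$ is small, they are close only when the smoothed function $g$ nearly vanishes outside $A$. The rest of the paper turns on how large such a function can be inside $A$.

### 3.2. Identification of Knockouts

**Theorem 3.2** (Knockouts are identifiable). *Consider two rare causal models. Suppose that in each of them, for all $i$ and some $c,C>0$,*
$$\mathbb P(X_i\in A_i)<\tfrac12,\qquad |\mathbb E e^{itN_i}|\le Ce^{-c|t|}\quad(t\in\mathbb R). \tag{4}$$
*Their graphs, active regions, mechanisms and noise laws may all differ. If they give the same law of $(X,Y)$, then they give the same law of $(X^S,Y^S)$ for every $S\subseteq[p]$.*

The noise condition covers Gaussian, logistic and Cauchy noise of any scale.

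The constant $1/2$ is sharp. In Example 3.1, take $\psi=\varphi$, symmetric $\mu$, $g\ne0$ and $A=(0,\infty)$. The law $\mathbb P$ also arises from the confounded model $\mathbb Q$ if we replace $Y$ by a fair sign whenever $X\le0$. These two explanations have active regions of probability $1/2$ and different knockouts.

Some smoothness of the noise is also necessary.

**Theorem 3.3** (The noise condition). *Let $p=1$. Fix a noise density $\psi$ and a bounded active interval $A$ of positive length, and put*
$$\mathcal I(\psi)=\int\frac{\log|\hat\psi(t)|}{1+t^2}\,dt .$$

*(i) If $\mathcal I(\psi)=-\infty$, the law of $(X,Y)$ determines the law of $(X,Y^0)$.*

*(ii) Suppose $\mathcal I(\psi)>-\infty$, and $\hat\psi$ is zero-free with a Lipschitz logarithm. Then two models have the same law of $(X,Y)$, although $Y=Y^0$ in one, while $(X,Y)$ and $(X,Y^0)$ differ in law in the other.*

Laplace noise falls under (ii). Both theorems are proved in Appendix A.

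### 3.3. Testing Procedure

We now test $\mathcal H_0:Y=Y^0$ from a finite sample. Since the joint law of $(V,Y^0)$ is unrestricted, this null includes arbitrary confounding and arbitrary effects of $Y$ on $V$.

The outcome may be a vector, whose dimension $q$ we treat as a constant. In particular, $X$ can be a reference variable and $Y$ a pair of other variables whose dependence it may switch on.

**Assumption 3.4.** Relation (2) holds with $N\sim\mathcal N(0,1)$, and the density of $X$ is at most a known $\rho\le1$.

The choice $\rho=1$ is always valid. Smaller values describe a widely spread $X$, for which every short interval is rare. We call $m=n\rho$ the *local sample size*. If the Gaussian noise has standard deviation at least $\sigma$, we divide $X$ by $\sigma$ and absorb the excess noise into $V$. A width $w$ then becomes $w/\sigma$.

We measure the effect of $X$ on an interval $J$ by
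$$\Delta(J)=\sup_{I\subseteq J,\;y}\big|\mathbb P(X\in I,\,Y\le y)-\mathbb P(X\in I,\,Y^0\le y)\big|,$$
where $I$ ranges over intervals.

For a frequency $T\ge1$, define the filter and the signed weights
$$K(x)=\frac{\cos Tx-\cos (T+1)x}{\pi x^2},\qquad \gamma_I=\mathbf 1_I-K*\mathbf 1_I .$$
The weight $\gamma_I$ contrasts the observations in $I$ with their neighbors. It contains no frequency below $T$, so $\gamma_I*\varphi$ is nearly zero. Thus the contrast is nearly balanced at every value of the hidden variable. Our statistic is $R_T(\mathbb P_n)$, where
$$R_T(\mathbb P)=\sup_{|I|\le 1/T,\;y}\big|\mathbb E_{\mathbb P}\,\gamma_I(X)\mathbf 1\{Y\le y\}\big| .$$

The next result shows that confounding barely contributes to $R_T$, whereas a rare effect must contribute, however smooth it is.

**Proposition 3.5.** *Under Assumption 3.4, the following hold for an absolute $C_0\ge1$ and all $T\ge1$. Put $\eta=R_T(\mathbb P)+C_0\rho Te^{-T^2/2}$ and $J=[s,s+w]$.*

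*(i) Under $\mathcal H_0$, $R_T(\mathbb P)\le C_0\rho Te^{-T^2/2}$.*

*(ii) If $A\subseteq J$, then $\Delta(J)\le C_wTe^{Tw/2}\,\eta$.*

*(iii) If $A\subseteq[s,\infty)$, then $\Delta(J)\le \exp(C_wT^{3/2})\,\eta$.*

---

**Algorithm 1** Noise-balanced test

1. **Input:** $n$ samples of $(X,Y)$, density bound $\rho$, level $\alpha$.
2. Set $m=n\rho$, $L=\log(n/\alpha)$ and $T=1+\sqrt{\log m}$.
3. Reject $\mathcal H_0$ if $R_T(\mathbb P_n)>C_1T\sqrt{\rho L/n}$.

---

**Theorem 3.6** (Validity and power). *Suppose Assumption 3.4 holds, $n\ge10$, $\alpha\le1/4$ and $m\ge L$. For a sufficiently large $C_1$ depending only on $q$, Algorithm 1 has level $\alpha$. Its power is at least $1-\alpha$ if, for some $J=[s,s+w]$, either*

*(i) $A\subseteq J$ and $\displaystyle \Delta(J)\ge C_w\,(\log m)\sqrt{\frac{\rho L}{n}}\;\exp\Big(\frac w2\sqrt{\log m}\Big)$, or*

*(ii) $A\subseteq[s,\infty)$ and $\displaystyle \Delta(J)\ge \sqrt{\frac{\rho L}{n}}\;\exp\big(C_w(\log m)^{3/4}\big)$.*

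The proofs are in Appendix B. The test uses neither $s$ nor $w$, and it needs no sample splitting.

### 3.4. Optimality

The exponential factors above are intrinsic to the problem.

**Theorem 3.7** (Lower bound). *For every $w>0$ there are $c_w,m_w>0$ with the following property. Let $\rho\le1$ and $m=n\rho\ge m_w$. Take any test of level $\alpha$ over the null models satisfying Assumption 3.4. In each case below, some model satisfying that assumption and the stated conditions, with $J=[s,s+w]$, gives the test power at most $\alpha+1/4$.*

*(i) $A\subseteq J$ and $\displaystyle \Delta(J)\ge \frac{c_w}{\sqrt{\log m}}\sqrt{\frac{\rho}{n}}\;\exp\Big(\frac w2\sqrt{\log m}\Big)$.*

*(ii) $A\subseteq[s,\infty)$ and $\displaystyle \Delta(J)\ge \sqrt{\frac{\rho}{n}}\;\exp\big(c_w(\log m)^{3/4}\big)$.*

The proof is in Appendix C. For fixed $w$ and $\alpha$, the smallest detectable effect on an active interval is therefore
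$$\sqrt{\frac{\rho}{n}}\;\exp\Big(\frac w2\sqrt{\log m}\Big),$$
up to a factor $O(\log^2n)$.

The first factor is the usual limit for detecting a biased coin from about $m$ tosses. It applies even when there is no confounding and the interval is known. The second factor is the price of arbitrary confounding, and it is $m^{o(1)}$.

## 4. Application in Causal Discovery

We return to $p$ variables. To isolate the direct effect of $X_i$, we knock out all other variables and compare with knocking out $X_i$ as well.

**Definition 4.1** (Visible edge). For $i\ne j$, let
$$\Delta_{ij}=\sup_{I,\;y}\Big|\mathbb P\big(X_i^{[p]\setminus i}\in I,\ X_j^{[p]\setminus i}\le y\big)-\mathbb P\big(X_i^{[p]}\in I,\ X_j^{[p]}\le y\big)\Big| .$$
We call $i\to j$ *visible* if $\Delta_{ij}>0$.

We always have $X_i^{[p]\setminus i}=X_i^{[p]}$. If $i\notin\mathrm{pa}(j)$, the two versions of $X_j$ also coincide, so every visible pair is an edge. An edge is visible, for example, if its isolated effect $X_j^{[p]\setminus i}-X_j^{[p]}$ has one sign and is not almost surely zero. Cancellation between different paths plays no role.

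Theorem 3.2 immediately gives the following.

**Corollary 4.2.** *Among rare causal models satisfying (4), the law of $X$ determines all visible edges and their directions. Among those whose edges are all visible, it determines the whole directed graph, cycles included.*

Visibility cannot simply be dropped.

**Example 4.3.** Let $U$ be a fair sign, $A=[0,1]$, $X_1=N_1$ and $\xi=1-2\cdot\mathbf 1_A(X_1)$, with standard Gaussian noise. Consider the models
$$X_2=\xi U+N_2,\quad X_3=\mathbf 1_A(X_2)U+N_3\qquad\text{and}\qquad X_2=U+N_2,\quad X_3=\mathbf 1_A(X_2)\,\xi U+N_3 .$$
They have the same law, because $\xi U$ is again a fair sign independent of the noise. Their graphs are $1\to2\to3$ and $1\to3\leftarrow2$.

For finite samples we use the following conditions.

**Assumption 4.4.** The graph is acyclic with in-degree at most $d$. Each $N_i$ is standard Gaussian, each $A_i$ lies in an unknown interval of length $w$, and each $X_i$ has density at most $\rho\le1$. The numbers $d,w,\rho$ are known.

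In this section and Appendix D, constants may depend on $d$ and $w$. Call $[s,s+w+1]$, $s\in\mathbb Z$, a *grid interval*. Every $A_i$ lies in one.

**Proposition 4.5** (Knockout weights). *Let $T\ge1$, and let $E$ be a union of at most $3d$ grid intervals. There is a function $\beta_E$ with*
$$\beta_E=0\ \text{ on }E,\qquad \|\beta_E*\varphi-1\|_\infty\le e^{CT-T^2/2}.$$
*It is a signed mixture of indicators of intervals, with total absolute weight at most $e^{CT}$.*

If $E\supseteq A_k$, the weight $\beta_E(X_k)$ discards every observation in which $X_k$ is active, yet leaves the distribution of the hidden variables almost unchanged. It therefore acts like an intervention on $X_k$. Conditioning on $X_k\notin E$ would introduce selection bias.

A *mask* $M$ is a set of pairs, each consisting of a variable and a grid interval. Let $E_k$ be the union of the intervals attached to variable $k$, and put $\beta_M(x)=\prod_k\beta_{E_k}(x_k)$, with the product over the variables in $M$. For masks involving neither $i$ nor $j$, define
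$$\hat R_{ij}(M)=\sup_{|I|\le1/T,\;y}\big|\mathbb E_{\mathbb P_n}\,\beta_M(X)\,\gamma_I(X_i)\,\mathbf 1\{X_j\le y\}\big| .$$

---

**Algorithm 2** Causal discovery by simulated knockouts

1. **Input:** $n$ samples of $X$, the bounds $d,w,\rho$, level $\alpha$.
2. Set $T=\sqrt{2\log n}$, $L=\log(np/\alpha)$ and $\tau=e^{C_2T}\sqrt{\rho L/n}$.
3. For each ordered pair $i\ne j$, consider the masks involving neither $i$ nor $j$.
4. Output $i\to j$ if some mask $M$ with $|M|\le2d$ satisfies $\hat R_{ij}(M\cup M')>\tau$ for every mask $M'$ with $|M'|\le d$.

---

**Theorem 4.6** (Graph recovery). *Suppose Assumption 4.4 holds, $n\ge10$, $\alpha\le1/4$ and $n\rho\ge L$. There are constants $C_2,C_3$, depending only on $d$ and $w$, such that with probability at least $1-\alpha$:*

*(i) every edge output by Algorithm 2 is a true edge, with the correct direction;*

*(ii) every edge with $\displaystyle\Delta_{ij}\ge \exp\big(C_3\sqrt{\log n}\big)\sqrt{\rho L/n}$ is output.*

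The proof is in Appendix D. To interpret the bound, suppose that the active regions have probability of order $\varepsilon$, that $\rho\asymp\varepsilon$, and that every edge has $\Delta_{ij}\ge\varepsilon\delta$. For fixed $d,w,\alpha$, the exact graph is then recovered from
$$n=\Big(\frac{\log p}{\varepsilon\delta^2}\Big)^{1+o(1)}$$
samples. If the active regions lie in a known bounded range, the search can be restricted to $p^{O(d)}$ masks.

## 5. Discussion

The closest work is the noise-induced randomization of Eckles et al. (2020), which builds on Lee (2008). The idea of weighting observations so that a latent variable is balanced after smoothing by the noise is theirs. For one running variable with a known cutoff and noise model, they also identify the effects of changing the assignment rule, so that case of Theorem 3.2 is in substance due to them. To our knowledge, the treatment of unknown regions and many interacting variables, the noise criterion, the matching rates and the graph algorithm are new. Porter & Yu (2015) and Herlands et al. (2018) search for unknown discontinuities. Our effects need not have any.

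With hidden variables, constraint-based discovery returns an equivalence class (Spirtes et al., 2000). Functional approaches orient more edges by restricting the confounding, for example by making it additive (Maeda & Shimizu, 2021; Montagna et al., 2024; Pham et al., 2025) or Gaussian (Li, Shen & Pan, 2024). Model (1) instead restricts where the observed causes act. Context-specific methods (Pensar et al., 2015; Tikka et al., 2019) also use edges that switch off, but they work through independence relations. In our model the observed variables need not satisfy any.

Our analytic tools are classical. Lemma B.1 is a majorant estimate of Akhiezer–Levin type (see Koosis, 1988). The pairing of linear statistics with two-point lower bounds follows Donoho & Liu (1991).

Our assumptions and those of Li et al. (2025) are not nested. We require a private noise component and no effect at all outside the active region, whereas they also consider effects that merely become small there. Our finite-sample results need a known noise floor, and Theorem 4.6 does not cover cycles or tail regions. We have not optimized constants or run experiments.

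## 6. Conclusion

When variables carry smooth private noise, confounding cannot exactly imitate an effect confined to a rare region. Rare effects can therefore be identified and oriented from observational data. With a Gaussian noise floor and bounded active intervals, reweighting detects them at a subpolynomial extra cost, and no test can improve on that cost by more than logarithmic factors. Extending the graph algorithm to tail regions and to approximately rare effects remains open.

## A. Details about Identification

**Lemma A.1.** *Fix $S\subseteq[p]$.*

*(a) The events $\{X_i\notin A_i\ \forall i\in S\}$ and $\{X_i^S\notin A_i\ \forall i\in S\}$ agree almost surely, and on them $(X,Y)=(X^S,Y^S)$.*

*(b) For $i\in S$ we have $X_i^S=V_i+N_i$, where $(V_S,X^S_{S^c},Y^S)$ is independent of $N_S$.*

*Proof.* (a) At a point whose coordinates in $S$ are all inactive, the original and the knockout equations coincide. If the solution of either system is such a point, it also solves the other system. Uniqueness gives the claim.

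(b) The knockout equations for $j\notin S$ form a closed system that does not involve $X_S$ or $N_S$. Its solutions correspond one-to-one to those of the full knockout system. Hence $X^S_{S^c}$ is a function of $(U,N_{S^c})$. So are $Y^S$ and the values $V_i$ of the mechanisms $F_i$. ∎

### A.1. Proof of Theorem 3.2

Mark the second model with primes, and put $Q_i=\mathbb R\setminus(A_i\cup A_i')$. By (4), $\mathbb P(X_i\in Q_i)>0$. By Lemma A.1 with $S=\{i\}$, this probability equals $\mathbb P(V_i+N_i\in Q_i)$. Since $N_i$ has a density $\psi_i$, we get $|Q_i|>0$.

Fix a nonempty $S$ and a Borel set $B$. By Lemma A.1(b), the measure $\mathbb P\big(X_S^S\in dx,\ (X^S_{S^c},Y^S)\in B\big)$ has density
$$h_B(x)=\mathbb E\Big[\mathbf 1\{(X^S_{S^c},Y^S)\in B\}\prod_{i\in S}\psi_i(x_i-V_i)\Big].$$
By (4) and Fourier inversion, each $\psi_i$ extends to a bounded holomorphic function on a horizontal strip. Thus $h_B$ is real-analytic on $\mathbb R^S$, and so is $h_B'$.

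By Lemma A.1(a), on $\prod_{i\in S}Q_i$ both functions are densities of the observable measure $\mathbb P(X_S\in dx,\ (X_{S^c},Y)\in B)$. They therefore agree on a set of positive Lebesgue measure, and hence everywhere. Since $B$ is arbitrary, the knockout laws agree. ∎

### A.2. Proof of Theorem 3.3

(i) Take two models with the same law of $(X,Y)$, and a Borel set $B$. Let $h$ be the difference between their densities of $\mathbb P(X\in dx,\,Y^0\in B)$. It is the convolution of $\psi$ with a signed measure of norm at most $2$, so $|\hat h|\le2|\hat\psi|$.

By (2), $h$ vanishes almost everywhere outside $A$. Thus $\hat h$ is entire of exponential type and bounded on $\mathbb R$. A nonzero function of this kind has a finite logarithmic integral (Koosis, 1988, Chapter III). Hence $h=0$.

(ii) We use the multiplier theorem of Beurling & Malliavin (1962). It states that if $\omega:\mathbb R\to(0,1]$ has a Lipschitz logarithm and $\int\log\omega(t)/(1+t^2)\,dt>-\infty$, then for each $a>0$ some nonzero $u\in L^2$, supported in $[-a,a]$, satisfies $|\hat u|\le\omega$.

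Apply it with $\omega(t)=|\hat\psi(t)|/(1+t^2)$ and $a=|A|/4$. After a translation, we may assume that $A$ is centered at zero. The function $g=u*\bar u$ is real, nonzero and supported in the closure of $A$, with $\hat g(t)=\hat u(t)\overline{\hat u(-t)}$.

Since $\hat u$ and $\hat u'$ are bounded and $\omega$ is even, $|\hat g|+|\hat g'|\le C\omega$. Also, $\hat\psi'/\hat\psi$ is bounded. Therefore $\hat g/\hat\psi$ and its derivative lie in $L^2$. Cauchy–Schwarz and Plancherel give
$$\|v\|_1\le C\big(\|\hat v\|_2+\|\hat v'\|_2\big), \tag{5}$$
so $\hat g/\hat\psi$ is the transform of a real $\nu\in L^1$, and $\psi*\nu=g$.

Rescale so that $\|\nu\|_1=1$, and put $\mu=|\nu|$. By (3), the twins of Example 3.1 have the same law, and the causal twin has a nonzero effect. ∎

## B. Details about the Test

### B.1. An inequality for band-limited functions

**Lemma B.1.** *Let $H$ be entire of exponential type at most $T$ and bounded on $\mathbb R$. Let $J$ be a finite union of bounded open intervals, and suppose $|H|\le\eta$ on $\mathbb R\setminus J$. Then $|H|\le\eta e^{T|J|/2}$ on $\mathbb R$. If $J=(a,b)$, then more precisely*
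$$|H(x)|\le\eta\exp\big(T\sqrt{(x-a)(b-x)}\big),\qquad x\in J.$$

*Proof.* Merging intervals if necessary, write $J=\bigcup_k(a_k,b_k)$ with disjoint closures. Put $h=|J|/2$ and
$$\Phi(z)=\prod_k\frac{z-b_k}{z-a_k},\qquad \zeta(z)=h\,\frac{1+\Phi(z)}{1-\Phi(z)} .$$
For $\operatorname{Im}z>0$, the argument of $\Phi(z)$ is the total angle subtended by $J$ at $z$, which lies in $(0,\pi)$. Hence $\operatorname{Im}\zeta=2h\operatorname{Im}\Phi/|1-\Phi|^2>0$.

At infinity, $\Phi=1-2h/z+O(z^{-2})$, so $\zeta=z+O(1)$. A real rational function with these properties has the form $z+c_0-\sum_k c_k/(z-x_k)$, with $c_0,x_k$ real and $c_k>0$. Therefore $|\operatorname{Im}\zeta|\ge|\operatorname{Im}z|$.

On $J$ we have $\Phi<0$, so $\zeta\in(-h,h)$. It follows that $h^2-\zeta^2$ avoids $(-\infty,0]$ on the domain $\Omega=(\mathbb C\setminus\mathbb R)\cup J$. Thus $v=\operatorname{Re}\sqrt{h^2-\zeta^2}$ is positive and harmonic on $\Omega$. The quantity $(\operatorname{Re}\sqrt\xi)^2=(|\xi|+\operatorname{Re}\xi)/2$ does not decrease when a positive number is added to $\xi$. Hence
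$$v\ge|\operatorname{Im}\zeta|\ge|\operatorname{Im}z| .$$

By the Phragmén–Lindelöf theorem, $|H(z)|\le e^{T|\operatorname{Im}z|}\sup_{\mathbb R}|H|$. So $\log|H|-Tv$ is subharmonic and bounded above on $\Omega$. Its upper limit at every finite boundary point is at most $\log\eta$. The extended maximum principle (Ransford, 1995, Theorem 3.6.9) allows the single exceptional point $\infty$, and gives $|H|\le\eta e^{Tv}$ on $\Omega$.

Finally, $v\le h$ on $J$. For one interval, $\zeta(z)=z-(a+b)/2$, so $v(x)=\sqrt{(x-a)(b-x)}$. ∎

### B.2. Proof of Proposition 3.5

The filter has transform $\hat K(t)=(T+1-|t|)_+-(T-|t|)_+$. It equals $1$ on $[-T,T]$ and vanishes outside $[-T-1,T+1]$. Writing $K$ as a difference of multiples of two Fejér kernels gives $\|K\|_1\le2T+1$.

The transform of $\varphi-K*\varphi$ and its derivative are bounded by $(1+|t|)e^{-t^2/2}\mathbf 1\{|t|\ge T\}$. By (5),
$$\|\varphi-K*\varphi\|_1\le CTe^{-T^2/2}. \tag{6}$$

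Fix $y$ and $\ell\le1/T$. Define
$$W(x)=\mathbb P\big(X\in(x,x+\ell],\,Y\le y\big),$$
and define $W_0$ in the same way with $Y^0$. Since $K$ is even, for $I=(x,x+\ell]$ we have
$$\mathbb E\,\gamma_I(X)\mathbf 1\{Y\le y\}=(W-K*W)(x).$$

**(i)** By (2), $W_0=\varphi*b$, where $b(x)=\mathbb P(V\in(x,x+\ell],\,Y^0\le y)$. The density of $X$ at $x$ is at least $\varphi(1)b(x)$, so $b\le5\rho$. By (6),
$$\|W_0-K*W_0\|_\infty\le C_0\rho Te^{-T^2/2}. \tag{7}$$
Under $\mathcal H_0$ we have $W=W_0$, which proves (i).

For the other parts, translate so that $s=0$. Put $D=W-W_0$ and $H=K*D$. Then $H$ is entire of type at most $T+1$. By (7), $\|D-H\|_\infty\le\eta$. Since $|D|\le\rho$, we also have $|H|\le\rho+\eta$ on $\mathbb R$.

Every subinterval of $[0,w]$ splits into at most $Tw+1$ pieces of length at most $1/T$. Therefore
$$\Delta(J)\le(Tw+1)\,\sup_{y,\ell}\ \sup_{x\in[0,w]}\big(|H(x)|+\eta\big). \tag{8}$$

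**(ii)** By (2), $D$ vanishes outside $(-\ell,w)$, so $|H|\le\eta$ there. Lemma B.1 gives
$$|H|\le\eta\, e^{(T+1)(w+1/T)/2}\le C_w\eta\, e^{Tw/2}.$$
Now apply (8).

**(iii)** Here $|H|\le\eta$ on $(-\infty,-1]$. Fix $x_0\in[0,w]$ and set
$$\tilde H(z)=H(z)\left(\frac{\sin((z-x_0)/T)}{(z-x_0)/T}\right)^{\lceil T^2\rceil}.$$
This function has type at most $4T$, and $|\tilde H|\le|H|$ on $\mathbb R$. For $x\ge x_0+eT$, we have $|\tilde H(x)|\le(\rho+\eta)e^{-T^2}\le2\eta$. Lemma B.1 on the interval $(-1,x_0+eT)$ gives
$$|H(x_0)|=|\tilde H(x_0)|\le2\eta\exp\big(4T\sqrt{eT(w+1)}\big).$$
Applying (8) completes the proof. ∎

### B.3. Proof of Theorem 3.6

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. Let a class of sets have shatter coefficient $\mathcal S$ on $2n$ points, and put $L'=\log(8\mathcal S/\alpha)$. With probability at least $1-\alpha$, every set $B$ in the class satisfies
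$$|\mathbb P_n(B)-\mathbb P(B)|\le C\Big(\sqrt{\mathbb P(B)L'/n}+L'/n\Big). \tag{9}$$

Apply this to the sets $\{X\in I,\,Y\le y\}$ with $|I|\le1$. Here $\mathcal S\le(2n+1)^{q+2}$ and $\mathbb P(B)\le\rho$. Since $n\rho\ge L$, all deviations are at most $C\sqrt{\rho L/n}$.

Each $\gamma_I$ is a signed mixture of indicators of translates of $I$, with total absolute weight at most $2T+2$. Let $\tau=C_1T\sqrt{\rho L/n}$. For large $C_1$, on the event (9),
$$|R_T(\mathbb P_n)-R_T(\mathbb P)|\le\tau/2 .$$
Moreover, $\rho e^{-T^2/2}\le\rho/\sqrt m=\sqrt{\rho/n}$, so $C_0\rho Te^{-T^2/2}\le\tau/2$ for large $C_1$.

Under $\mathcal H_0$, Proposition 3.5(i) now shows that the test does not reject on this event.

Under any model, a failure to reject on this event implies $\eta\le2\tau$. Since $m\ge L\ge3$, we have $T^2\le4\log m$. Parts (ii) and (iii) of Proposition 3.5 then contradict the respective lower bounds on $\Delta(J)$, once $C_w$ is large enough. ∎

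## C. Proof of the Lower Bound (Theorem 3.7)

We use Example 3.1 with $\psi=\varphi$ and
$$\mu(v)=\frac{\rho}{\pi(1+\rho^2v^2)} .$$
If $q>1$, pad the outcome with zeros. The density $f=\varphi*\mu$ is at most $\rho$. Both $\mu(x)$ and $f(x)$ are at least $c\rho/(1+x^2)$.

**The perturbation.** Let $a>0$ and $T\ge1$ satisfy $T+4+a\le\sqrt{\log m}$. Put $A=[-a,a]$, $b=1+a$, and
$$\eta=\frac{c_1}{b^2}\sqrt{\frac\rho n},\qquad g(x)=\eta\,\cos\big(T\sqrt{x^2-a^2}\big)\left(\frac{\sin(x/b)}{x/b}\right)^2,$$
where $c_1$ is a small absolute constant. The function $g$ is entire of type at most $T+2$, and
$$|g(x)|\le\frac{2b^2\eta}{1+x^2}\quad(x\notin A),\qquad |g(x)|\le\frac{2b^2\eta\, e^{Ta}}{1+x^2}\quad(x\in\mathbb R). \tag{10}$$
By the Paley–Wiener theorem, $\hat g$ vanishes outside $[-T-2,T+2]$.

**A confounder produces it.** Choose an even $C^2$ cutoff $\chi$ that equals $1$ on $[-T-2,T+2]$ and vanishes outside $[-T-3,T+3]$, with $\chi,\chi',\chi''$ bounded by absolute constants. Define $k$ by $\hat k(t)=\chi(t)e^{t^2/2}$. Then
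$$(1+x^2)|k(x)|\le\|\hat k\|_1+\|\hat k''\|_1\le Ce^{(T+4)^2/2}.$$
The real function $\nu=k*g$ satisfies $\varphi*\nu=g$.

The convolution of $(1+x^2)^{-1}$ with itself is at most $C(1+x^2)^{-1}$. Also, $Ta+(T+4)^2/2\le\frac12\log m$. Hence (10) gives
$$|\nu(x)|\le\frac{Cb^2\eta\sqrt m}{1+x^2}=\frac{Cc_1\rho}{1+x^2}\le\mu(x)$$
for small $c_1$. So the twins $\mathbb Q$ and $\mathbb P$ are well defined, and both satisfy Assumption 3.4.

**The twins are close.** By (3) and (10),
$$\chi^2(\mathbb Q\,\|\,\mathbb P)\le Cb^4\eta^2/\rho=Cc_1^2/n .$$
The total variation distance between the two laws of $n$ samples is at most $\frac12\sqrt{(1+\chi^2)^n-1}$, which is at most $1/4$ for small $c_1$. Since $\mathbb Q$ is a null model, every level-$\alpha$ test has power at most $\alpha+1/4$ against $\mathbb P$.

**The effect is large.** On $A$ the cosine becomes a hyperbolic cosine, and the squared factor exceeds $1/2$. Thus
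$$g(x)\ge\frac\eta4\exp\big(T\sqrt{a^2-x^2}\big),\qquad x\in A .$$

For (i), take $a=w/2$, $T=\sqrt{\log m}-4-a$ and $J=A$. Since $\sqrt{a^2-x^2}\ge a-|x|$, equation (3) gives
$$\Delta(J)\ge\frac{\eta\,(e^{Ta}-1)}{4T}.$$
For $m\ge m_w$, this is the claimed bound.

For (ii), take $a=T=(\sqrt{\log m}-4)/2$, $s=-a$ and $J=[-a,-a+w]$, with $m$ so large that $a\ge\max(w,1)$. On the right half of $J$ we have $a^2-x^2\ge aw/2$. Hence
$$\Delta(J)\ge\frac{w\eta}{16}\exp\big(T^{3/2}\sqrt{w/2}\big).$$
For $m\ge m_w$, the exponential absorbs the factor $b^{-2}$ in $\eta$, which gives the claimed bound. ∎

## D. Details about Causal Discovery

### D.1. Proof of Proposition 4.5

Let $J$ be the open $1$-neighborhood of $E$, so $|J|\le3d(w+3)$. Let $\mathcal E$ be the space of entire functions of type at most $T$ that are real on $\mathbb R$ and tend to zero at $\pm\infty$. By Lemma B.1,
$$\Big|\int_JH\Big|\le|J|\,e^{T|J|/2}\sup_{\mathbb R\setminus J}|H|,\qquad H\in\mathcal E .$$
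By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa$ on $\mathbb R\setminus J$, of norm at most $|J|e^{T|J|/2}$, with $\int H\,d\kappa=\int_JH$ for all $H\in\mathcal E$.

Put $\lambda=\mathbf 1_J\,dx-\kappa$. This measure annihilates $\mathcal E$, so $\hat\lambda=0$ on $[-T,T]$. Also $\|\lambda\|\le e^{CT}$. Define
$$\beta_E(x)=1-\tfrac12\lambda\big((x-1,x+1)\big)=1-\tfrac12\int\mathbf 1\{|x-u|<1\}\,d\lambda(u).$$
This is a mixture of the required form, with $\mathbb R$ counted as an interval. If $x\in E$, then $(x-1,x+1)\subseteq J$, so $\beta_E(x)=0$. Finally, Fourier inversion gives
$$\|\beta_E*\varphi-1\|_\infty\le\frac{\|\lambda\|}{2\pi}\int_{|t|>T}e^{-t^2/2}\,dt\le e^{CT-T^2/2}.\qquad∎$$

### D.2. Proof of Theorem 4.6

Let $R_{ij}(M)$ be the population version of $\hat R_{ij}(M)$. All masks below have at most $3d$ entries and involve neither $i$ nor $j$. Note that $e^{-T^2/2}=1/n\le\sqrt{\rho L/n}$.

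**Step 1: Uniform deviations.** Each function $\beta_M(x)\gamma_I(x_i)\mathbf 1\{x_j\le y\}$ is a signed mixture of indicators of boxes, with total absolute weight at most $e^{CT}$. Each box restricts at most $3d+2$ coordinates. It confines $x_i$ to an interval of length at most $1$, so it has probability at most $\rho$.

The class of all such boxes has shatter coefficient at most $(p(2n+1)^2)^{3d+2}$. By (9), with probability at least $1-\alpha$,
$$|\hat R_{ij}(M)-R_{ij}(M)|\le e^{CT}\sqrt{\rho L/n}\qquad\text{for all } i,j,M. \tag{11}$$
We work on this event.

**Step 2: Masks act as knockouts.** Say that $M$ *covers* a variable $k$ if $k$ occurs in $M$ and $A_k\subseteq E_k$. Let $S$ be the set of covered variables. The weight $\beta_M$ vanishes unless all coordinates in $S$ are inactive. By Lemma A.1(a),
$$\mathbb E\,\beta_M(X)\gamma_I(X_i)\mathbf 1\{X_j\le y\}=\mathbb E\,\beta_M(X^S)\gamma_I(X_i^S)\mathbf 1\{X_j^S\le y\}. \tag{12}$$

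Fix a topological order. For every $k$, write $X_k^S=V_k+N_k$. Neither $V_k$ nor any earlier variable depends on $N_k$.

Suppose that $\beta_{E_k}(X_k^S)$ is the only factor on the right of (12) that depends on $N_k$. Integrating over $N_k$ turns it into $(\beta_{E_k}*\varphi)(V_k)$. The product of the other factors is bounded by $e^{CT}$. By Proposition 4.5, deleting this factor therefore changes the expectation by at most $e^{CT}/n$. This holds whether or not $k$ is covered, and it can be repeated on the remaining factors.

**Step 3: Non-edges.** Suppose $i\notin\mathrm{pa}(j)$ and $M$ covers $\mathrm{pa}(j)$. Then $X_j^S$ is a function of $(U,N_j)$ alone. By Step 2, we can delete the factors of all mask variables that come after $i$, in reverse topological order.

Now $\gamma_I(X_i^S)$ is the only factor that depends on $N_i$. Integrating over $N_i$ turns it into $(\gamma_I*\varphi)(V_i)$, whose absolute value is at most $CT/n$ by (6). Hence
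$$R_{ij}(M)\le e^{CT}/n. \tag{13}$$

**Step 4: Edges.** Suppose $i\in\mathrm{pa}(j)$ and $M$ covers $(\mathrm{pa}(i)\cup\mathrm{pa}(j))\setminus\{i\}$. Then
$$(X_i^S,X_j^S)=\big(X_i^{[p]\setminus i},X_j^{[p]\setminus i}\big),$$
and this pair is a function of $(U,N_i,N_j)$. By Step 2, we can delete all mask factors in reverse topological order. If $\mathbb P_{ij}$ denotes the law of the pair, we obtain
$$R_{ij}(M)\ge R_T(\mathbb P_{ij})-e^{CT}/n .$$

The triple $(X,Y,Y^0)=\big(X_i^{[p]},X_j^{[p]\setminus i},X_j^{[p]}\big)$ satisfies Assumption 3.4 with active region $A_i$ and density bound $1$. For an interval $J\supseteq A_i$ of length $w$, its effect $\Delta(J)$ equals $\Delta_{ij}$. Proposition 3.5(ii) therefore gives
$$R_{ij}(M)\ge e^{-CT}\Delta_{ij}-e^{CT}/n. \tag{14}$$

**Step 5: The decision rule.** Choose $C_2$ so that the error terms in (11), (13) and (14) are each at most $\tau/2$.

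Let $i\notin\mathrm{pa}(j)$. Given any $M$ with $|M|\le2d$, choose $M'$ with at most $d$ entries that covers $\mathrm{pa}(j)$. By (11) and (13), $\hat R_{ij}(M\cup M')\le\tau$. So $i\to j$ is not output, which proves (i).

Let $i\in\mathrm{pa}(j)$. By acyclicity, $j\notin\mathrm{pa}(i)$. Thus some admissible mask $M$ with at most $2d$ entries covers $(\mathrm{pa}(i)\cup\mathrm{pa}(j))\setminus\{i\}$. Every $M\cup M'$ covers this set as well. By (11) and (14),
$$\hat R_{ij}(M\cup M')\ge e^{-CT}\Delta_{ij}-\tau .$$
For large $C_3$, this exceeds $\tau$ under the condition in (ii). So $i\to j$ is output. ∎
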